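# Minimax feature screening via localized distance covariance for ultrahigh dimensional data with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the weakest marginal signal that permits sure screening when the response is missing at random. The propensity score is assumed to be bounded away from zero and to be a $\beta$-Hölder function of a fixed number $s$ of bounded covariates, each marginally associated with the missing indicator. We propose a two-step procedure that compares nearby observations at many scales and estimates neither the propensity score nor the screening utility. Let $p\ge n$ and $\log p=o(n)$. If the $s$ covariates have a bounded density, the procedure retains all nondegenerate active predictors whose squared rank distance correlation with the response exceeds a multiple of $\log p/n+(\log p/n^2)^{2\beta/s}$. At $s=4\beta$ we also require $\log p\ge\log^4n$. Without any density condition, the second term becomes $(\log p/n^3)^{\beta/s}$. We bound the number of selected predictors, and show that neither rate can be improved by a rule that keeps at most $\sqrt p$ predictors. When $s>2\beta$ and $\log p=n^{o(1)}$, the first rate is below the level at which any method can distinguish the utility from zero.

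**Key words and phrases:** Distance correlation, Minimax rate, Missing at random, Sure screening property, Ultrahigh dimensional data.

## 1. Introduction

In genomics, imaging and finance, the number $p$ of predictors may be exponentially large in the sample size $n$, although few of them affect the response. Fan and Lv (2008) introduced sure independence screening (SIS) to shorten the list of predictors before a model is fitted. Model-free versions followed, including the distance correlation method of Li, Zhong and Zhu (2012), its robust form (Zhong et al., 2016), and the mean-variance method of Cui, Li and Zhong (2015). For bounded, completely observed variables and utilities of order $n^{-v}$, the bound of Li, Zhong and Zhu allows $\log p=o(n^{1-2v})$.

Several procedures deal with responses missing at random (MAR). Lai et al. (2017) used inverse probability weighting. Wang and Li (2018) screened with an observable substitute for the response. Tang, Xia and Yan (2019) used imputation in partially linear models. The closest work is Xia and Tang (2023), who first screen the covariates of a twice differentiable propensity score and then combine kernel imputation with distance correlation. Their Theorem 1 concerns utilities of order $n^{-v}$ with $v<1/3$, and its error exponent is at most of order $n^{(1-2v)/3}$. We know of no earlier lower bound for this problem.

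This paper keeps the utility and the first step of Xia and Tang, and replaces their second step. Throughout, the propensity score is bounded away from zero and depends on a fixed number $s$ of bounded covariates, each carrying a marginal signal. The results are as follows.

First, for a twice differentiable propensity score and a bounded covariate density, sure screening holds for $v<\min(1,8/s)$. Given a successful first step, the error exponent has order $n^{\xi}$, where
$$\xi=\min(1-v,\ 2-vs/4).$$
No smoothness of the density or of the response distribution is needed. For $s\le8$ we have $\xi=1-v$, which exceeds even the complete-data exponent $1-2v$ quoted above.

Second, the exponent is optimal. More generally, we find the minimax signal level for any smoothness $\beta$ of the propensity score and any smoothness $\gamma\le\beta$ of the remaining distribution, under a logarithmic restriction at $s=4\beta$. We also find it when the covariates of the propensity score have an arbitrary distribution. One procedure attains all these levels.

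Third, screening is strictly easier than estimating the utility. For example, let $\beta=2$, $\gamma=0$ and $s=8$. A signal of order $\log p/n$ then suffices if $p\ge n$ and $\log^4n\le\log p=o(n)$. Yet no test can separate a zero utility from one of order $n^{-2/3}$. Hence the usual proof through uniform consistency cannot reach the optimal level.

The method draws on distribution testing. Combining tests over nested grids is due to Do Ba et al. (2011), in the setting of the earth mover's distance. At a fixed confidence level, our exponents correspond to theirs and to those of Tang and Yang (2023) for two-sample testing under smooth adversarial losses. Normalizing by cell counts follows Chan et al. (2014), and calibrating by the amount of non-isolated data follows Diakonikolas et al. (2021). The lower bounds adapt constructions of Ingster (1987), Robins et al. (2009) and Diakonikolas and Kane (2016). Our contribution is to show that MAR screening reduces to a testing problem of this type, and that the reduction is sharp in both $n$ and $p$.

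Section 2 describes the procedure, Section 3 states its properties and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. Feature screening approach

### 2.1. Localized distance covariance with responses missing at random

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where $X=(X_1,\dots,X_p)^\top$ and $Y_i$ is observed only when $\delta_i=1$. Let $\mathcal M$ index the predictors on which the conditional distribution of $Y$ given $X$ depends. The MAR assumption is
$$\Pr(\delta=1\mid X,Y)=\pi(Z),\qquad Z=X_{\mathcal M_\delta},\qquad s=|\mathcal M_\delta|, \tag{2.1}$$
where $\mathcal M_\delta$ is unknown. Write $F_k$ and $F$ for the distribution functions of $X_k$ and $Y$, and put
$$\phi_k(x)=I(X_k\ge x)-\Pr(X_k\ge x),\qquad \Gamma_k(x,y)=E\{\phi_k(x)I(Y\ge y)\}.$$
The utility of Xia and Tang (2023) is
$$\omega_k=\operatorname{dcorr}^2\{F_k(X_k),F(Y)\}=\frac4{\sigma_k}\iint\Gamma_k^2(x,y)\,dF_k(x)\,dF(y), \tag{2.2}$$
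where $\sigma_k=\operatorname{dcov}\{F_k(X_k),F_k(X_k)\}\operatorname{dcov}\{F(Y),F(Y)\}$. To obtain the second equality, insert $|a-b|=\int_0^1\{I(a\ge u)-I(b\ge u)\}^2du$ in the definition of distance covariance. Then use the fact that $F(Y)\ge u$ if and only if $Y\ge F^{-1}(u)$, and likewise for $X_k$.

By (2.1),
$$\Gamma_k(x,y)=E\{w(Z)V_k^\circ(x,y)\},\qquad w=1/\pi,\qquad V_k^\circ(x,y)=\phi_k(x)\,\delta I(Y\ge y). \tag{2.3}$$
The function $w$ is unknown but smooth. If $\Gamma_k$ is large, then $V_k^\circ$ must have appreciable local means at some scale in $Z$. Detecting such means is easier than estimating them, and this motivates the second step below.

**Step 1.** Let $P_1=1-P_0=\Pr(\delta=1)$. The mean-variance index of Cui, Li and Zhong (2015) can be written as
$$\omega_k^\delta=(P_0P_1)^{-1}\int\operatorname{Cov}^2\{I(X_k\le x),\delta\}\,dF_k(x).$$
Let $\hat\omega_k^\delta$ be its value at the empirical distribution, with $0/0=0$. For a threshold $0<\kappa\le1$, set $\widehat{\mathcal M}_\delta=\{k:\hat\omega_k^\delta\ge\kappa\}$.

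**Step 2.** Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. Let $\hat F_k$ be the empirical distribution of $X_k$ in the first. Let $\hat G$ put mass $1/m$ at each observed response in the second. For $i$ in the third, define
$$V_{ik}(x,y)=\{I(X_{ik}\ge x)-\hat F_k([x,\infty))\}\,\delta_iI(Y_i\ge y).$$
This is an element of the finite-dimensional space $L^2(\hat F_k\otimes\hat G)$, and its norm is at most one.

Fix a nonempty index set $S$ and a level $j\ge0$. Partition $\mathbb R^S$ into half-open dyadic cubes $Q$ of side $2^{-j}$. Let $q(u)$ list the monomials in $u\in[0,1)^S$ of degree at most $\ell$, divided by the square root of their number. Put
$$W_i=q(2^jX_{iS}-\lfloor2^jX_{iS}\rfloor)\otimes V_{ik},$$
so that $\|W_i\|\le1$. Suppose that $Q$ contains $N_Q$ points of the third subsample, and let $b_Q=\lfloor N_Q/2\rfloor$. Let $\bar W_Q$ and $\bar W_Q'$ be the averages of $W_i$ over the first $b_Q$ and the next $b_Q$ of these points, in index order. Define
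$$T_k(S,j)=\sum_{Q:\,b_Q\ge1}b_Q\langle\bar W_Q,\bar W'_Q\rangle,\qquad R(S,j)=\#\{Q:b_Q\ge1\}. \tag{2.4}$$
With $J=\lceil2\log_2n\rceil$, the selected set $\widehat{\mathcal M}$ consists of $\widehat{\mathcal M}_\delta$ and all $k$ such that
$$T_k(S,j)>3\sqrt{R(S,j)\,t}+11t \tag{2.5}$$
for some $S\subseteq\widehat{\mathcal M}_\delta$ with $1\le|S|\le\bar s$ and some $0\le j\le J$. We call this procedure LDC-SIS, for localized distance covariance screening.

### 2.2. The selection of tuning parameters

The fixed integers $\bar s$ and $\ell+1$ are upper bounds for $s$ and for the smoothness to be exploited. Taking $\ell=1$ covers a twice differentiable $\pi$. The parameter $t$ is the error exponent, and $t=(\bar s+3)\log p$ is a sufficient choice when $p\ge n$. The threshold $\kappa$ is as in Xia and Tang (2023). No bandwidth is selected, and the computing time is polynomial in $n$ and $p$.

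## 3. Theoretical properties

For $\alpha>0$, let $\|g\|_\alpha$ be the Hölder norm of order $\alpha$ on the unit cube. It controls the derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of these. Let $\|g\|_0$ be the supremum norm. In addition to (2.1), we use the following conditions.

**(C1)** $P_0\ge D_0$ and $\pi\ge D_0$ for a constant $D_0>0$.

**(C2)** $\min_{k\in\mathcal M_\delta}\omega_k^\delta\ge2\kappa$.

**(C3)** $1\le s\le\bar s$, $Z\in[0,1)^s$, and $\|\pi\|_\beta\le H$ for some $0<\beta\le\ell+1$.

**(C4)** $Z$ has a density $f$, and there is $0\le\gamma\le\beta$ with the following property. For $k\in\mathcal M\setminus\mathcal M_\delta$ and $x,y\in[-\infty,\infty)$, the function $h_{x,y}(z)=f(z)\Pr(X_k\ge x,Y\ge y\mid Z=z)$ satisfies $\|h_{x,y}\|_\gamma\le H$.

**(C5)** $\sigma_k\ge\sigma_0>0$ for $k\in\mathcal M$.

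Conditions (C1) and (C2) are the positivity and first-step conditions of Xia and Tang (2023). Their smoothness conditions, with the support of $Z$ taken to be a cube, imply (C3) and (C4) with $\beta=2$ and $\gamma=0$. When $\gamma=0$, (C4) only requires $f$ to be bounded. Condition (C5) keeps the denominator in (2.2) away from zero, and holds with $\sigma_0=2/45$ for continuous variables. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\bar s,\ell,\beta,\gamma,D_0,H$ and $\sigma_0$.

Define the two rates
$$r_n(t)=\frac tn+\Big(\frac t{n^2}\Big)^{2(\beta+\gamma)/(s+4\gamma)},\qquad r_n^\circ(t)=\frac tn+\Big(\frac t{n^3}\Big)^{\beta/s}.$$
To describe the selected set, let
$$\mathcal A=\{k:\omega_k^\delta>\kappa/2\},\qquad \mathcal B=\{k:\eta_k>t/n\},$$
$$\eta_k=\iint E\big[E\{\phi_k(x)I(Y\ge y)\mid X_{\mathcal A}\}^2\big]\,dF_k(x)\,dF(y).$$
Note that $\eta_k=0$ whenever $X_k$ is independent of $(X_{\mathcal A},Y)$.

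**Theorem 1.** *Let $n\ge3$ and $1\le t\le n$. Suppose that (C1)–(C3) and (C5) hold, together with one of the following.*

*(a) Condition (C4) holds and $\min_{k\in\mathcal M}\omega_k\ge Cr_n(t)$. If $s=4\beta$, then also $t\ge\log^4n$.*

*(b) $\min_{k\in\mathcal M}\omega_k\ge Cr_n^\circ(t)$, with no further condition on the distribution of $Z$.*

*Then*
$$\Pr(\mathcal M\subseteq\widehat{\mathcal M})\ge1-8|\mathcal M|e^{-t}-Ce^{-cn\kappa}. \tag{3.1}$$
*Moreover, under (C1) and (C2) alone,*
$$\Pr(\widehat{\mathcal M}\subseteq\mathcal A\cup\mathcal B)\ge1-3p\{1+(J+1)|\mathcal A|^{\bar s}\}e^{-t}-Cpe^{-cn\kappa}. \tag{3.2}$$

Substitution gives the following result in the setting of Xia and Tang.

**Corollary 1.** *Assume (C1)–(C5) with $\beta=2$, $\gamma=0$ and $\kappa=c_\delta n^{-\tau_\delta}$, where $0\le\tau_\delta<1$. Suppose that $\min_{k\in\mathcal M}\omega_k\ge c_0n^{-v}$ with $c_0>0$ and $0<v<\min(1,8/s)$. Let $\xi=\min(1-v,2-vs/4)$ and $t=c'n^\xi$, with $c'>0$ sufficiently small. Then, for large $n$,*
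$$\Pr(\mathcal M\subseteq\widehat{\mathcal M})\ge1-8|\mathcal M|\exp(-c'n^\xi)-C\exp(-cc_\delta n^{1-\tau_\delta}).$$
*If $\log p=o(n^{\min(\xi,1-\tau_\delta)})$, then $\Pr(\mathcal M\subseteq\widehat{\mathcal M}\subseteq\mathcal A\cup\mathcal B)\to1$.*

For $s\le22$, the exponent $\xi$ exceeds $(1-2v)/3$ throughout their range $v<1/3$. Theorem 2 will show that $\xi$ is the largest valid exponent for every $s$.

We always have $|\mathcal B|\le(n/t)\sum_k\eta_k$. For a common class of designs, the size of the selected set can be bounded using the design alone.

**Proposition 1.** *Suppose that $X_1,\dots,X_p$ are strictly increasing transformations of jointly normal variables whose correlation matrix has largest eigenvalue $\lambda_{\max}$. Then, for any response and any missing indicator with $0<P_1<1$,*
$$|\mathcal A|\le\lambda_{\max}/(2\kappa),\qquad|\mathcal B|\le\lambda_{\max}(|\mathcal A|+1)\,n/t.$$

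Thus, for bounded $\lambda_{\max}$ and fixed $\kappa$, the selected set has size $O(n/t)$ on the event in (3.2). We next show that the signal conditions of Theorem 1 cannot be weakened.

**Theorem 2.** *Fix $s\ge1$, $\beta>0$ and $0\le\gamma\le\beta$. There are positive constants $D_0,H,\sigma_0,\kappa,c,C$ with the following property. Let $p>s$ and $1\le t\le n$. Let $\widetilde{\mathcal M}$ be any possibly randomized rule that uses the observed data and selects at most $d$ predictors.*

*(a) Some distribution with independent predictors satisfies (C1)–(C5), $\min_{k\in\mathcal M}\omega_k\ge cr_n(t)$, and*
$$\Pr(\mathcal M\subseteq\widetilde{\mathcal M})\le\{e^td/(p-s)\}^{1/2}.$$

*(b) Some distribution satisfies (C1)–(C3), (C5), $\min_{k\in\mathcal M}\omega_k\ge cr_n^\circ(t)$, and*
$$\Pr(\mathcal M\subseteq\widetilde{\mathcal M})\le\{e^td/(p-s)\}^{1/2}+C/n.$$

*In both cases $|\mathcal M|=s+1$, and each inactive predictor is independent of all other variables, so that $\mathcal A\cup\mathcal B\subseteq\mathcal M$.*

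Apply Theorem 1 with $t=(\bar s+3)\log p$ and Theorem 2 with $t=(\log p)/4$. This identifies the minimax signal level.

**Corollary 2.** *Let $p\ge n\to\infty$ and $\log p=o(n)$, with $\log p\ge\log^4n$ if $s=4\beta$. Consider the distributions that satisfy (C1)–(C5), with the constants of Theorem 2, and have $|\mathcal A\cup\mathcal B|\le\sqrt p$ at $t=(\bar s+3)\log p$.*

*Over those with $\min_{k\in\mathcal M}\omega_k\ge Cr_n(\log p)$, LDC-SIS selects a set of size at most $\sqrt p$ containing $\mathcal M$, with probability tending to one uniformly. If $C$ is replaced by a small constant, the worst-case success probability of every rule keeping at most $\sqrt p$ predictors tends to zero.*

*Without (C4), the same statements hold with $r_n^\circ$, and the restriction at $s=4\beta$ is not needed.*

In the setting of Corollary 1, Theorem 2 also rules out sure screening with at most $\sqrt p$ predictors once $\log p$ exceeds a large multiple of $n^\xi$. The last theorem separates screening from estimation.

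**Theorem 3.** *Let $s>2(\beta+\gamma)$, $p>s$, $k=s+1$ and $a_n=n^{-2(\beta+\gamma)/(s+2\beta+2\gamma)}$. Consider the distributions with independent predictors that satisfy (C1)–(C5), with the constants of Theorem 2.*

*(a) For every test of $\omega_k=0$ against $\omega_k\ge ca_n^2$, the two maximal error probabilities sum to at least $1/2$.*

*(b) For every estimator $\tilde\omega_k$, some such distribution has $\min_{j\in\mathcal M}\omega_j\ge c$ and $\Pr(|\tilde\omega_k-\omega_k|\ge ca_n)\ge1/4$.*

If in addition $\gamma<\beta$ and $\log p=n^{o(1)}$, then $r_n(\log p)$ is polynomially smaller than $a_n^2$. LDC-SIS may keep a predictor with $\omega_k=0$ and $\eta_k>0$. By Theorem 3(a), no rule that works at such signal levels can discard every predictor of zero utility.

**Remark 1.** Theorem 1 of Xia and Tang (2023) also asserts that $\max_k|\hat\omega_k-\omega_k|<cn^{-v}$ with high probability for $v<1/3$, without restricting $s$. In the accepted manuscript, $\hat\omega_k$ evaluates an estimated distribution function at every $Y_i$, including the missing ones. The distributions used for our Theorem 3(b), with $\beta=2$ and $\gamma=0$, satisfy their distributional conditions. Hence, for $s\ge9$ and $4/(s+4)<v<1/3$, no statistic computed from the observed data satisfies this assertion uniformly under those conditions. Our Theorem 1 therefore strengthens their sure screening conclusion, and replaces uniform consistency by (3.2).

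## 4. Conclusions

Under (C1)–(C5), and subject to the restrictions in Corollary 2, the minimax signal level for screening with MAR responses is $r_n(\log p)$. It has order $\log p/n$ whenever $s\le4\beta$. If the density condition is removed, the level is $r_n^\circ(\log p)$, which has order $\log p/n$ whenever $s\le3\beta$. LDC-SIS attains both levels without knowing which one applies.

We have not treated diverging $s$, unbounded $Z$, or the gain available when $\gamma>\beta$. The constants in (2.5) are conservative, and we have not studied the procedure numerically.

## Appendix

We use the inequality $\Pr(\sup|F_m-F|>x)\le2e^{-2mx^2}$ for an empirical distribution function $F_m$ (Massart, 1990). We also use Chernoff's bounds: if $U$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr(U>2EU+t)\le e^{-t},\qquad\Pr(U<EU/2-t)\le e^{-t}. \tag{A.1}$$
They follow from $Ee^{\pm U}\le\exp\{(e^{\pm1}-1)EU\}$. By Jensen's inequality they also hold for an average of such sums having a common mean.

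In particular, (A.1) applies to $U=m\iint g\,d\hat F_k\,d\hat G$ for fixed $0\le g\le1$. Indeed, this $U$ is an average over the $m$ cyclic matchings of the first two subsamples. Its mean is $m\iint g\,dF_k\,dG$, where $G(dy)=\Pr(\delta=1,Y\in dy)$ and $D_0\,dF\le dG\le dF$.

### A.1. Three lemmas

**Lemma 1.** *Under (C1) and (C2), $\Pr(\mathcal M_\delta\not\subseteq\widehat{\mathcal M}_\delta)\le Cse^{-cn\kappa}$ and $\Pr(\widehat{\mathcal M}_\delta\not\subseteq\mathcal A)\le Cpe^{-cn\kappa}$.*

*Proof.* Fix $k$. Put $g(x)=\Pr(X_k\le x,\delta=1)-P_1F_k(x)$ and $D=\int g^2dF_k$. Let $\hat g$, $\hat P_1$ and $F_{kn}$ be the full-sample empirical versions. For fixed $\epsilon\in(0,1)$, the inequalities of Massart and Bernstein give
$$\sup|\hat g-g|+|\hat P_1-P_1|\le\epsilon\sqrt\kappa,\qquad\Big|\int g^2dF_{kn}-D\Big|\le\epsilon(D+\kappa),$$
except with probability $Ce^{-c\epsilon^2n\kappa}$. Here Massart's inequality is also applied to the variable equal to $X_k$ when $\delta=1$ and to $+\infty$ otherwise, and Bernstein's inequality uses $\operatorname{Var}\{g^2(X_k)\}\le D$.

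For $\epsilon$ small in terms of $D_0$, the triangle inequality in $L^2(F_{kn})$ gives
$$|(\hat\omega_k^\delta)^{1/2}-(\omega_k^\delta)^{1/2}|\le\{(\omega_k^\delta)^{1/2}+\kappa^{1/2}\}/10.$$
Thus $\omega_k^\delta\ge2\kappa$ implies $\hat\omega_k^\delta\ge\kappa$, and $\omega_k^\delta\le\kappa/2$ implies $\hat\omega_k^\delta<\kappa$. Union bounds finish the proof. ∎

For the next two lemmas, fix $k,S,j$ and condition on the first two subsamples. Write $T=T_k(S,j)$ and $R=R(S,j)$. Put
$$p_Q=\Pr(X_S\in Q),\qquad\mu_Q=E(W\mid X_S\in Q),\qquad\theta^2=\sum_Qb_Q\|\mu_Q\|^2,$$
omitting cubes of probability zero.

**Lemma 2.** *Each of the following holds with probability at least $1-2e^{-t}$:*
$$T\le(\theta+\sqrt t)^2+\sqrt{8Rt}+t,\qquad T\ge(\theta-\sqrt t)^2-\sqrt{8Rt}-3t.$$

*Proof.* Condition also on the cube to which each observation belongs. The vectors $\zeta_Q=\sqrt{b_Q}(\bar W_Q-\mu_Q)$ and $\zeta'_Q=\sqrt{b_Q}(\bar W'_Q-\mu_Q)$ are then independent and centered, and
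$$T=\theta^2+\sum_Q\sqrt{b_Q}\langle\mu_Q,\zeta_Q+\zeta_Q'\rangle+\sum_Q\langle\zeta_Q,\zeta_Q'\rangle.$$
Hoeffding's lemma gives $Ee^{\langle a,\zeta_Q\rangle}\le e^{\|a\|^2/2}$, and likewise for $\zeta_Q'$. Hence each tail of the first sum beyond $2\theta\sqrt t$ has probability at most $e^{-t}$.

For the second sum, let $d_i=(W_i-\tilde W_i)/\sqrt{b_Q}$, where the $\tilde W_i$ are independent copies of the $b_Q$ vectors in $\bar W_Q$. Then $\sum_i\|d_i\|^2\le4$. Let $\epsilon_i$ be independent random signs and $g$ an independent standard Gaussian vector. For $|u|<1/2$, symmetrization gives
$$\begin{aligned}
Ee^{u\langle\zeta_Q,\zeta_Q'\rangle}&\le Ee^{u^2\|\zeta_Q\|^2/2}\le Ee^{u^2\|\sum\epsilon_id_i\|^2/2}=Ee^{u\sum\epsilon_i\langle g,d_i\rangle}\\
&\le Ee^{u^2\sum\langle g,d_i\rangle^2/2}=E\det\Big(I-u^2\sum d_id_i^\top\Big)^{-1/2}\le(1-4u^2)^{-1/2}.
\end{aligned}$$
The log moment generating function of the second sum is therefore at most $2Ru^2/(1-2|u|)$. By Chernoff's method, each tail beyond $\sqrt{8Rt}+2t$ has probability at most $e^{-t}$. ∎

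**Lemma 3.** *Let $S=\mathcal M_\delta$, $Z\in[0,1)^s$, $K=2^{js}$ and $\Delta_j=\sum_Qp_Q\|\mu_Q\|$. With probability at least $1-2e^{-t}$,*
$$\theta^2\ge\frac{m^2\Delta_j^2}{36(K+m)}-t.$$
*If $f\le H$, then $R\le2Hm^2/K+t$ with probability at least $1-e^{-t}$.*

*Proof.* Adding observations cannot decrease $\theta^2$, and a Poisson variable with mean $m/2$ is at most $m$ with probability at least $1/2$. Hence $Ee^{-\theta^2}$ is at most twice its value when the $N_Q$ are independent Poisson variables with means $\nu_Q=mp_Q/2$.

Split such a count into $l=\lceil\nu_Q\rceil$ independent Poisson counts of equal mean. Then $b_Q$ is at least the number of these that are two or more. Each is two or more with probability at least $(\nu_Q/l)^2/(2e)$. For $0\le a\le1$ it follows that
$$Ee^{-ab_Q}\le\exp\Big\{-\frac{(1-e^{-a})\nu_Q^2}{2el}\Big\}\le\exp\Big\{-\frac{a\nu_Q^2}{9(1+\nu_Q)}\Big\}.$$
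By the Cauchy–Schwarz inequality,
$$\frac{m^2\Delta_j^2}4\le(K+m)\sum_Q\frac{\|\mu_Q\|^2\nu_Q^2}{1+\nu_Q}.$$
Thus $Ee^{-\theta^2}\le2\exp[-m^2\Delta_j^2/\{36(K+m)\}]$, and Markov's inequality gives the first claim.

Next, $R$ is at most the number of observations that fall in an already occupied cube. Given its predecessors, each observation does so with probability at most $mH/K$. Binomial domination and (A.1) give the second claim. ∎

### A.2. Proof of Theorem 1

**Proof of (3.1).** Fix $k\in\mathcal M\setminus\mathcal M_\delta$ and take $S=\mathcal M_\delta$. By Lemma 1, it suffices to show that (2.5) holds at some level with probability at least $1-8e^{-t}$.

Let $V_k$ denote a generic copy of $V_{ik}$. By (2.2), (A.1) and Massart's inequality, the first two subsamples satisfy
$$\|\Gamma_k\|^2\ge D_0\sigma_0\omega_k/8-t/m,\qquad\sup_{x,y}|V_k-V_k^\circ|\le\sqrt{t/(2m)} \tag{A.2}$$
with probability at least $1-3e^{-t}$. The norm is that of $L^2(\hat F_k\otimes\hat G)$. Condition on subsamples satisfying (A.2).

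*Step 1: a multiscale bound for $\Gamma_k$.* Let $\Pi_j$ be the orthogonal projection in $L^2([0,1)^s,dz)$ onto functions that are polynomials of degree at most $\ell$ on each cube of level $j$. By scaling, these projections are uniformly bounded in the supremum norm. Taylor's theorem therefore gives
$$\|g-\Pi_jg\|_0\le C2^{-j\alpha}\|g\|_\alpha\qquad(0\le\alpha\le\ell+1).$$
By (C1) and (C3), $\|w\|_\beta\le C$. Put $w_0=\Pi_0w$ and $w_j=\Pi_jw-\Pi_{j-1}w$, so that $\|w_j\|_0\le C2^{-j\beta}$.

Norms on a fixed polynomial space are equivalent. Hence, on each cube of level $j$, $w_j$ is a linear combination of the entries of $q$ whose coefficient vector has norm at most $C2^{-j\beta}$. Consequently,
$$\|E\{w_j(Z)V_k\}\|\le C2^{-j\beta}\Delta_j.$$
For any $L\ge0$, (2.3) gives
$$\Gamma_k=\sum_{j=0}^LE\{w_j(Z)V_k\}+E\{\Pi_Lw(Z)(V_k^\circ-V_k)\}+E\{(w-\Pi_Lw)(Z)V_k^\circ\}.$$
The middle term has norm at most $C\sqrt{t/n}$, and the last has norm at most $C2^{-L\beta}$.

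Under (C4), the last term at $(x,y)$ is $\int(w-\Pi_Lw)g_{x,y}\,dz$, where
$$g_{x,y}=\pi\{h_{x,y}-\Pr(X_k\ge x)h_{-\infty,y}\},\qquad\|g_{x,y}\|_\gamma\le C.$$
By orthogonality we may replace $g_{x,y}$ by $g_{x,y}-\Pi_Lg_{x,y}$. Setting $\gamma=0$ in case (b), we obtain in both cases
$$\|\Gamma_k\|\le C\Big\{\sum_{j=0}^L2^{-j\beta}\Delta_j+\sqrt{t/n}+2^{-L(\beta+\gamma)}\Big\}. \tag{A.3}$$

*Step 2: detection at one level.* Write $K_j=2^{js}$. Suppose that the lower bound in Lemma 2 and the first bound in Lemma 3 hold, but (2.5) fails. Then $\theta^2\le12\sqrt{Rt}+30t$, and so
$$\Delta_j^2\le C(K_j+n)n^{-2}(\sqrt{Rt}+t). \tag{A.4}$$

In case (a), let $L$ be the largest integer with $2^{L(s+4\gamma)}\le n^2/t$, and set
$$\varepsilon_j=(t/n)^{1/2}+(K_jt/n^2)^{1/4}.$$
In (A.4), use $R\le K_j$ when $K_j\le n$, and the second bound in Lemma 3 otherwise. For $j\le L$ we have $K_jt\le n^2$, and we obtain $\Delta_j\le C_1\varepsilon_j$ for a constant $C_1$.

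In case (b), put $K_*=n^{3/2}t^{-1/2}$. Let $L$ be the largest integer with $K_L\le K_*$, and set
$$\varepsilon_j=(t/n)^{1/2}+(K_jt/n^2)^{1/4}+(K_j/K_*)^{1/2}.$$
Now $R\le\min(K_j,n)$ and (A.4) give $\Delta_j\le C_1\varepsilon_j$.

In both cases $0\le L\le J$. Thus, at any level $j\le L$ with $\Delta_j>C_1\varepsilon_j$, (2.5) holds with conditional probability at least $1-5e^{-t}$.

*Step 3: such a level exists.* Suppose instead that $\Delta_j\le C_1\varepsilon_j$ for all $j\le L$. In case (a), the sum in (A.3) is at most
$$C\sqrt{t/n}+C(t/n^2)^{1/4}\sum_{j=0}^L2^{j(s/4-\beta)}.$$
The second term is bounded as follows.

- If $s<4\beta$, it is at most $C\sqrt{t/n}$.
- If $s=4\beta$, the same bound holds because $L+1\le C\log n\le Ct^{1/4}$.
- If $s>4\beta$, it is at most $C2^{-L(\beta+\gamma)}$, because $(t/n^2)^{1/4}\le2^{-L(s/4+\gamma)}$.

The maximality of $L$ now gives $\|\Gamma_k\|^2\le Cr_n(t)$.

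In case (b), first let $\beta/s<1/3$. The identity
$$(K_jt/n^2)^{1/4}=\{(t/n)^{1/2}\}^{1/4}\{(K_j/K_*)^{1/3}\}^{3/4}$$
shows that $\varepsilon_j\le2\{(t/n)^{1/2}+(K_j/K_*)^{1/3}\}$. Summing geometric series bounds the sum in (A.3) by $C\{\sqrt{t/n}+K_*^{-\beta/s}\}$.

If $\beta/s\ge1/3$, use $2^{-j\beta}\le K_j^{-1/3}$ to bound that sum by
$$C\{\sqrt{t/n}+(t/n^2)^{1/4}+K_*^{-1/3}\}\le C\sqrt{t/n}.$$
Since $2^{-L\beta}\le CK_*^{-\beta/s}$, in either event $\|\Gamma_k\|^2\le Cr_n^\circ(t)$.

These bounds contradict (A.2) when the constant in the signal condition is large enough. Hence a level with $\Delta_j>C_1\varepsilon_j$ exists. It can be chosen using only the first two subsamples, so Step 2 applies to it. The total failure probability for $k$ is at most $8e^{-t}$, which proves (3.1).

**Proof of (3.2).** Fix $k\notin\mathcal A\cup\mathcal B$. By (C2), $\mathcal M_\delta\subseteq\mathcal A$, and so
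$$E(V_k^\circ\mid X_{\mathcal A})=\pi(Z)E\{\phi_k(x)I(Y\ge y)\mid X_{\mathcal A}\}.$$
Apply (A.1) to $g(x,y)=E[E\{V_k^\circ(x,y)\mid X_{\mathcal A}\}^2]$, and use $\eta_k\le t/(3m)$ and Massart's inequality. With probability at least $1-3e^{-t}$, the first two subsamples satisfy
$$E\|E(V_k\mid X_{\mathcal A})\|^2\le\big\{\sqrt{5t/(3m)}+\sqrt{t/(2m)}\big\}^2\le4t/m.$$
For $S\subseteq\mathcal A$ and any $j$, Jensen's inequality then gives $\sum_Qp_Q\|\mu_Q\|^2\le4t/m$. By (A.1),
$$2\theta^2\le\sum_QN_Q\|\mu_Q\|^2\le9t$$
except with probability $e^{-t}$. By Lemma 2, $T<\sqrt{8Rt}+11t$ except with further probability $2e^{-t}$.

There are at most $(J+1)|\mathcal A|^{\bar s}$ pairs $(S,j)$. A union bound over these pairs and over $k$, together with Lemma 1, proves (3.2). ∎

### A.3. Proof of Proposition 1

We may assume that $X$ is normal with standard marginals. The Hadamard powers of its correlation matrix have largest eigenvalue at most $\lambda_{\max}$, by Schur's inequality. Hermite expansion therefore gives
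$$\operatorname{Var}\sum_kg_k(X_k)\le\lambda_{\max}\sum_k\operatorname{Var}g_k(X_k).$$
Let $\phi_k=\phi_k(x_k)$ for arbitrary $x_1,\dots,x_p$, and let $U$ be bounded. Taking $g_k=\operatorname{Cov}(\phi_k,U)\phi_k$ and applying the Cauchy–Schwarz inequality yields
$$\sum_k\operatorname{Cov}^2(\phi_k,U)\le\lambda_{\max}\operatorname{Var}(U)/4. \tag{A.5}$$
Put $U=\delta$ and integrate over $x_k\sim F_k$. This gives $\sum_k\omega_k^\delta\le\lambda_{\max}/4$, which proves the first claim.

For the second claim, take $U=I(Y\ge y)$ and $\varrho_k^2=\operatorname{Var}E(X_k\mid X_{\mathcal A})$. The covariance matrix of $E(X\mid X_{\mathcal A})$ has rank at most $|\mathcal A|$ and is dominated by that of $X$. Hence $\sum_k\varrho_k^2\le\lambda_{\max}|\mathcal A|$. At most $2\lambda_{\max}|\mathcal A|$ indices have $\varrho_k^2>1/2$, and each has $\eta_k\le1/4$.

For the remaining indices, write
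$$E(\phi_kU\mid X_{\mathcal A})=\operatorname{Cov}(\phi_k,U\mid X_{\mathcal A})+E(\phi_k\mid X_{\mathcal A})E(U\mid X_{\mathcal A}).$$
Their conditional correlation matrix has largest eigenvalue at most $2\lambda_{\max}$. By (A.5), the squares of the first terms sum to at most $\lambda_{\max}/8$. Also, $E\{E(\phi_k\mid X_{\mathcal A})^2\}\le\varrho_k^2/4$, because the maximal correlation of a bivariate normal pair is its absolute correlation (Gebelein, 1941).

Using $(a+b)^2\le2a^2+2b^2$ and integrating gives $\sum_k\eta_k\le\lambda_{\max}(|\mathcal A|+1)$. The second claim follows. ∎

### A.4. Proofs of Theorems 2 and 3

**A family of distributions.** Let the predictors be independent and uniform on $[0,1)$. Put $Z=(X_1,\dots,X_s)$ and $\bar Z=s^{-1}\sum_{j\le s}X_j$. For $k>s$, put $B_k=\operatorname{sign}(X_k-1/2)$.

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^s$, with $\int\varphi=0$ and $|\varphi|\le1$. For an integer $1/h$, divide the unit cube into $K=h^{-s}$ cubes $Q$. Let $\varphi_Q$ be the translate and dilate of $\varphi$ to $Q$, and put $\psi=\sum_Q\lambda_Q\varphi_Q(Z)$ with $\lambda_Q=\pm1$.

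Let $Y\in\{-1,1\}$ and $\delta$ be conditionally independent given $X$, with
$$\pi=\pi_0(1+\epsilon\psi),\qquad E(Y\mid X)=g_0-\frac{\rho\psi B_k}{1+\epsilon\psi}, \tag{A.6}$$
where $\pi_0=(1+\bar Z)/4$ and $g_0=\bar Z/4+bB_k$. With $c_1=1/(64s)$, the parameters satisfy
$$0\le b\le1/4,\qquad0\le\epsilon\le c_1h^\beta,\qquad\epsilon\le\rho\le c_1h^\gamma.$$

Condition (C1) holds with $D_0=1/8$. Condition (C5) holds because $\Pr(Y=1)\in[1/2,5/8]$. By scaling and the disjointness of the supports, $\|\epsilon\psi\|_\beta$ and $\|\rho\psi/(1+\epsilon\psi)\|_\gamma$ are bounded. Hence (C3) and (C4) hold.

For $j\le s$ we have
$$\operatorname{Cov}\{I(X_j\ge1/2),\bar Z\}\ge1/(16s). \tag{A.7}$$
Since $E(Y\mid Z)=\bar Z/4$ and $|\pi-\pi_0|\le c_1/2$, the covariances of $I(X_j\ge1/2)$ with $Y$ and with $\delta$ are bounded below by a positive constant. These covariances are Lipschitz functions of $F_j(x)$ as the cut point $x$ varies. It follows that $\omega_j\ge c$ and $\omega_j^\delta\ge c$, so (C2) holds with a constant $\kappa$.

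Because $E\psi=0$, we have $E(Y\mid X_k)=EY+(b+\vartheta)B_k$, where
$$\vartheta=\epsilon\rho\,E\frac{\psi^2}{1+\epsilon\psi}\ge c\epsilon\rho.$$
By (2.2),
$$\omega_k=c_Y(b+\vartheta)^2, \tag{A.8}$$
where $c_Y\ge c$ depends only on $\Pr(Y=1)$.

Relative to the distribution with $\epsilon=\rho=0$ and the same $b$, one observation has likelihood ratio $1+\psi A$, where
$$A=-\frac{\epsilon(1-\delta)\pi_0}{1-\pi_0}+\delta\Big(\epsilon-\frac{\rho YB_k}{1+Yg_0}\Big). \tag{A.9}$$
Under that base distribution, $E(A\mid X)=0$. Moreover, $|A|\le3\rho\le1/2$, and the part of $A$ involving $\epsilon$ has absolute value at most $\epsilon$.

**A reduction.** Let $\mathbb P_0$ and $\mathbb P_k$, $k>s$, be distributions of the data with $1+\chi^2(\mathbb P_k,\mathbb P_0)\le e^t$. Since $|\widetilde{\mathcal M}|\le d$, some $k>s$ has $\mathbb P_0(k\in\widetilde{\mathcal M})\le d/(p-s)$. For this $k$, the Cauchy–Schwarz inequality gives
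$$\mathbb P_k(k\in\widetilde{\mathcal M})\le\{e^td/(p-s)\}^{1/2}. \tag{A.10}$$
If $\mathbb P_k$ is a mixture, one of its components satisfies the same bound. It suffices to treat the two terms of each rate separately and to use the larger one.

**The term $t/n$.** Let $\mathbb P_0$ correspond to $b=\epsilon=\rho=0$. Let $\mathbb P_k$ have $b=\sqrt{t/n}/4$ and $\epsilon=\rho=0$. Then $1+\chi^2\le(1+4b^2)^n\le e^t$, and $\omega_k\ge ct/n$ by (A.8).

**The second term of $r_n$.** Take $b=0$, $\epsilon=c_1h^\beta$, $\rho=c_1h^\gamma$ and $1/h=\lceil(n^2/t)^{1/(s+4\gamma)}\rceil$. By (A.8),
$$\omega_k\ge c(t/n^2)^{2(\beta+\gamma)/(s+4\gamma)}.$$
Keep the same $\mathbb P_0$, and let $\mathbb P_k$ be the mixture over independent uniform signs $\lambda_Q$. Put $u_Q=E_0(\varphi_Q^2A^2)\le9\rho^2/K$. With $\lambda'$ an independent copy of $\lambda$,
$$1+\chi^2=E\Big(1+\sum_Q\lambda_Q\lambda_Q'u_Q\Big)^n\le\prod_Q\cosh(nu_Q)\le\exp\{81n^2\rho^4/(2K)\}\le e^t.$$
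This proves Theorem 2(a).

**The second term of $r_n^\circ$.** Take $b=0$, $\epsilon=c_1h^\beta$, $\rho=c_1$ and $1/h=\lceil(20n^{3/2}t^{-1/2})^{1/s}\rceil$. Put $\nu=2n/K\le1/10$.

Now let the $\lambda_Q$ be independent, equal to $0$ with probability $\nu$, and equal to each of $\pm1$ with probability $(1-\nu)/2$. Set $\Lambda_Q=1$ if $\lambda_Q=0$ and $\Lambda_Q=\nu$ otherwise. Put $\Lambda=\sum_Q\Lambda_Q\ge2n$. Give $Z$ the distribution that is uniform within each cube and assigns mass $\Lambda_Q/\Lambda$ to $Q$. Keep the other predictors and (A.6) as before.

For $|g|\le1$, the variable $\Lambda E\{g(Z)\mid\lambda\}$ has mean $2n(2-\nu)\int g$ and variance at most $2n$. Under the uniform distribution, the covariance in (A.7) equals $1/(8s)$. Chebyshev's inequality therefore shows that, with prior probability at least $1-C/n$, both $\Lambda\le5n$ and (A.7), for all $j\le s$, hold.

On this event, at most $5n\le K/4$ cubes have $\lambda_Q=0$, so the other cubes carry probability at least $3/10$. We still have $E\psi=0$. The earlier verification thus gives (C1)–(C3), (C5), $\omega_j\ge c$ for $j\le s$, and
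$$\omega_k\ge ch^{2\beta}\ge c(t/n^3)^{\beta/s}.$$

Given $\lambda$, draw a Poisson number of observations with mean $\Lambda$. Let $\mathbb P_k$ be the resulting mixture over $\lambda$. Let $\mathbb P_0$ be the corresponding mixture with $\epsilon=\rho=0$, which does not depend on $k$. Under both mixtures, the data in different cubes are independent.

In one cube, use as reference the Poisson process of total mass one with the base observation distribution. At a configuration of $N$ points, the two densities are
$$f_0=\nu+(1-\nu)e^{1-\nu}\nu^N,\qquad f_k=\nu+(1-\nu)e^{1-\nu}\nu^N\,\frac12\sum_\pm\prod_{i=1}^N\{1\pm\varphi_Q(Z_i)A_i\}.$$
They agree for $N\le1$. For $N\ge2$, they differ by at most $e(3\nu/2)^N\le e(3\nu/2)^2$. Since $f_0\ge\nu$, the chi-squared divergence in one cube is at most $38\nu^3$. Consequently,
$$1+\chi^2(\mathbb P_k,\mathbb P_0)\le\exp(304n^3/K^2)\le e^t.$$

Apply the rule to $n$ of the observations chosen at random, and return the empty set if fewer than $n$ are available. The latter event has probability at most $2/n$, because $\Lambda\ge2n$. By (A.10), the prior average of the success probability with sample size $n$ is at most $\{e^td/(p-s)\}^{1/2}+2/n$. Restricting to the prior event above costs at most $C/n$. This proves Theorem 2(b). ∎

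**Proof of Theorem 3.** Return to uniform predictors and uniform signs. Fix $b$ and take
$$\rho=c_1h^\gamma,\qquad1/h=\lceil C_2n^{2/(s+2\beta+2\gamma)}\rceil,\qquad C_2\ge1.$$
Then $K\ge n$. Compare the mixture with $\epsilon=0$ to the mixture with $\epsilon=c_1h^\beta$.

Given the predictors, the cubes are independent under both mixtures. In a cube with $N$ observations, each conditional density, relative to the base distribution, has the form
$$\frac12\sum_\pm\prod_{i=1}^N\{1\pm\varphi_Q(Z_i)A_i\}\ge2^{-N}.$$
Only products of even order occur in its expansion. By (A.9), a product of order $l\ge2$ changes by at most $3l\epsilon\rho$ between the two mixtures. The two densities therefore differ by at most $3\epsilon\rho\,4^NI(N\ge2)$.

Bound the Kullback–Leibler divergence in each cube by the chi-squared divergence, and use $\Pr(N=l)\le(n/K)^l/l!$. The total divergence is at most
$$9K\epsilon^2\rho^2E\{32^NI(N\ge2)\}\le Cn^2\epsilon^2\rho^2/K\le Cn^2h^{s+2\beta+2\gamma}.$$
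This is at most $1/2$ when $C_2$ is large. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under the first mixture $\vartheta=0$, and under the second $\vartheta\ge ca_n$. The constant $c_Y$ is the same under both. Taking $b=0$ in (A.8) proves part (a). Taking $b=1/8$ keeps all active utilities bounded below and separates the values of $\omega_k$ by at least $ca_n$. The usual reduction from estimation to testing then proves part (b). ∎

## References

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*, pp. 1193–1203.

Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association* 110, pp. 630–641.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. *Proceedings of STOC*. arXiv:2009.06540.

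Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*, pp. 685–694.

Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems* 48, pp. 428–442.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, pp. 849–911.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21, pp. 364–379.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications* 31, pp. 333–337.

Lai, P., Liu, Y., Liu, Z. and Wan, Y. (2017). Model free feature screening for ultrahigh dimensional data with responses missing at random. *Computational Statistics and Data Analysis* 105, pp. 201–216.

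Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, pp. 1129–1139.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* 18, pp. 1269–1283.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, pp. 1305–1321.

Tang, N., Xia, L. and Yan, X. (2019). Feature screening in ultrahigh-dimensional partially linear models with missing responses at random. *Computational Statistics and Data Analysis* 133, pp. 208–227.

Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *Proceedings of Machine Learning Research* 206, pp. 6132–6165.

Wang, Q. and Li, Y. (2018). How to make model-free feature screening approaches for full data applicable to the case of missing response? *Scandinavian Journal of Statistics* 45, pp. 324–346.

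Xia, L. and Tang, N. (2023). Feature screening via distance correlation for ultrahigh dimensional data with responses missing at random. *Statistica Sinica* 33, pp. 1169–1191. Accepted manuscript SS-2020-0421.

Zhong, W., Zhu, L., Li, R. and Cui, H. (2016). Regularized quantile regression and robust feature screening for single index models. *Statistica Sinica* 26, pp. 69–95.
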